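# Gated Adam: The regret cost of forgetting past gradients in online convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam-type methods scale their steps by a weighted average of squared gradients. Weights that favor recent gradients can make them diverge, and Huang et al. [2018] proposed favoring old gradients instead. We determine how much of this conflict is unavoidable. Without momentum, and with a matching step size, Adam satisfies a weighted regret bound in terms of its own second moment estimate. We consider *all* algorithms that satisfy this bound with a constant $C$. For convex losses with bounded gradients on a cube, every nondecreasing weight sequence and every $C\ge100$, their best worst-case regret is, up to scale and absolute constants,

$$\sqrt T+N+e^{-\Theta(C^2)}\sum_{t\le T}\sqrt{1-\beta_{2,t}}.$$

Here $N$ counts how many times the weights discard the past. A new algorithm, Gated Adam, attains the upper bound with one gradient per step and $O(d)$ memory. For $\beta_{2,t}=1-t^{-a}$ and $C=25\sqrt{\log T}$, regret $O(\sqrt T)$ is possible exactly when $a\ge1/2$. For constant $\beta_2$ and $2\le C\le\frac14(1-\beta_2)^{-1/2}$, one i.i.d. problem forces linear regret on every such algorithm. We also show that, up to logarithms, remembering gradient sizes for $\sqrt T$ steps is necessary and sufficient for optimal regret on every time interval.

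## 1 Introduction

The learning rate of an adaptive method depends on how the method weighs its history. Leaving momentum aside, a choice of weights $b_k>0$ gives the update

$$x_{t+1}=\mathcal P_{\mathcal F,\sqrt{V_t}}\Big(x_t-\alpha_t\frac{g_t}{\sqrt{v_t}}\Big),\qquad v_t=\frac1{B_t}\sum_{k=1}^tb_kg_k^2,\qquad B_t=\sum_{k=1}^tb_k. \tag{1}$$

Operations on vectors are coordinatewise, $V_t=\operatorname{diag}(v_t)$, and $\mathcal P$ is a weighted projection onto the feasible set $\mathcal F$. Equivalently, $v_t$ is a running average with parameter $\beta_{2,t}=B_{t-1}/B_t$. AdaGrad [Duchi et al., 2011] has equal weights, and Adam [Kingma and Ba, 2015] has $b_k\propto\beta_2^{-k}$.

Reddi et al. [2018] showed that Adam can have linear regret. They traced the failure to the quantity $\Gamma_t=\sqrt{V_t}/\alpha_t-\sqrt{V_{t-1}}/\alpha_{t-1}$, which the standard proof needs to be positive semidefinite. Huang et al. [2018] observed that, for $\alpha_t\propto1/\sqrt t$, this condition leads to weights that do not grow, and they built Nostalgic Adam on that observation. These arguments concern one update rule and one proof technique. They leave open whether a better algorithm could keep the benefit of forgetting and still converge.

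To ask this precisely, we must say what the benefit is. Let $\mathcal F$ have $\ell_\infty$ diameter $D_\infty$, and take

$$\alpha_t=D_\infty\sqrt{b_t/(2B_t)}. \tag{2}$$

This gives AdaGrad for equal weights and constant-step RMSProp for Adam's weights. In every case (1) becomes AdaGrad applied to the losses $\sqrt{b_t}f_t$. Hence, with $C=\sqrt2$,

$$\sum_{k=1}^t\sqrt{b_k}\,\big(f_k(x_k)-f_k(x)\big)\le C\,D_\infty\sum_{i=1}^d\sqrt{B_t\,v_{t,i}}\qquad\text{for all }t\text{ and all }x\in\mathcal F. \tag{3}$$

For Adam's weights, (3) bounds the recent regret by the current second moment estimate. If that estimate falls by orders of magnitude, as Huang et al. observed in training, the bound falls with it. Large gradients from long ago cost nothing.

In this paper we find the least ordinary regret compatible with (3), with no restriction on the update rule or on what the algorithm stores. Our contributions are as follows.

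- For every nondecreasing weight sequence and every $C\ge100$, we determine this regret on the cube up to absolute constants, one of which is in an exponent. For bounded $C$ it has order $\sum_t\sqrt{1-\beta_{2,t}}$. Allowing $C$ of order $\sqrt{\log T}$ removes this cost and leaves about one round's worth of regret for each time the past is discarded.
- We give an algorithm that attains the bound on any compact convex set. It pays the remaining cost only at *spikes*, which are rounds where one gradient makes up a noticeable part of the second moment estimate.
- We prove that for constant $\beta_2$ and $2\le C\le\frac14(1-\beta_2)^{-1/2}$, every algorithm satisfying (3) has linear regret on the same i.i.d. problem. No change to the update rule can repair Adam while keeping this guarantee.
- We obtain regret $O(\sqrt{n\log T})$ on every interval of length $n$, scaled only by the gradients in that interval and in the $2\sqrt T$ rounds before it. This look-back is optimal up to logarithmic factors.

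## 2 Related Work

**Counterexamples for Adam** Reddi et al. [2018] gave periodic and stochastic counterexamples, and Huang et al. [2018] studied how much oscillation a three-periodic example needs. Heilman and Mohanty [2026] covered all constant $\beta_1,\beta_2$ and several other optimizers. These proofs compute the trajectory of a given method. We borrow the pattern of Reddi et al., a rare large gradient among small ones, but use only inequality (3).

**Other weightings** Growing weights are analyzed by Shen et al. [2018] and Zhong et al. [2021]. Adafactor uses $\beta_{2,t}=1-t^{-0.8}$ [Shazeer and Stern, 2018]. These works study particular updates, whereas we optimize over all algorithms.

**Discounted regret** Bounds of the type (3) are studied by Zhang et al. [2024] and are used by Ahn et al. [2024] to explain the design of Adam. We ask what they cost in ordinary regret.

**Protecting a baseline** Even-Dar et al. [2008] and Sani et al. [2014] showed how to compete with one predictor while losing almost nothing to another. Kapralov and Panigrahy [2011] found a Gaussian trade-off between regret and loss for payoffs of known size, and also treated discounting. The shape of our term $e^{-\Theta(C^2)}$ goes back to them. Our gate uses the update of Sani et al., with restarts in the spirit of Cesa-Bianchi et al. [2007]. What we add is a guarantee that forgets the size of the gradients, the floor $N$ that this creates, and matching bounds for arbitrary nondecreasing weights.

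**Regret on intervals** Strongly adaptive algorithms have small regret on every interval [Daniely et al., 2015, Jun et al., 2017, Cutkosky, 2020]. In the results we know, the bound for an interval involves a global gradient bound or the largest gradient seen so far. To make this dependence local, we combine clipping [Cutkosky, 2019] with the multiplicative update of Gaillard et al. [2014].

## 3 Algorithm

Write $w_t=\sqrt{b_t}$. Gated Adam keeps two points. The point $y_t$ remembers all gradients equally, and $z_t$ uses the weights $b$. A scalar gate $p_t\in[0,1]$ mixes them.

---

**Algorithm 1** Gated Adam

**Input:** $y_1=z_1\in\mathcal F$, weights $b$, constant $C\ge100$

**for** $t=1,2,\dots$ **do**

1. Get $p_t$ from the gate, play $x_t=(1-p_t)y_t+p_tz_t$, and observe $g_t\in\partial f_t(x_t)$.
2. Compute $y_{t+1}$ from $y_t$ and $g_t$ by (1)–(2) with equal weights.
3. Compute $z_{t+1}$ from $z_t$ and $g_t$ by (1)–(2) with weights $b$.
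4. Send $r_t=w_t\langle g_t,y_t-z_t\rangle$ and $a_t=w_tD_\infty\|g_t\|_1$ to the gate.

**end for**

---

**Algorithm 2** The gate

**Parameters:** $\kappa=C/25$, $K=\sqrt\kappa$, $m=\lfloor\kappa^2\rfloor$

1. *Pause.* Output $p_t=0$ for $m$ rounds. The first pause is counted from the first round with $a_t>0$, and $p_t=0$ before that round.
2. *Opening.* Let $h$ be the largest $a_k$ so far. Set $(\sigma,q,E)=(2Kh,\ 1/(2K),\ 0)$.
3. In each following round, output $p_t=q/(1+q)$.
   - If $a_t>\sigma/2$, call the round a *hit* and return to step 1.
   - Otherwise set $q\leftarrow q(1+r_t/\sigma)$ and $E\leftarrow E+a_t^2$. If now $E>\kappa^2\sigma^2$, perform a *doubling*: $(\sigma,q,E)\leftarrow(2\sigma,\ e^{-\kappa^2},\ 0)$.

---

The number $r_t$ is the weighted advantage of $z_t$ over $y_t$, and $|r_t|\le a_t$. The gate places a small stake on $z_t$ and raises it only out of its winnings. Gradual growth of $a_t$ is absorbed by doublings, whose stakes are exponentially small. A sudden large gradient can arrive while the gate is open, and then the loss of that round is real. Our lower bound shows that every algorithm satisfying (3) is exposed to such rounds.

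The algorithm does store old information, in $y_t$. It is the guarantee (3) that forgets.

## 4 Convergence Analysis

Let $\mathcal F\subset\mathbb R^d$ be compact and convex, with $\ell_\infty$ diameter at most $D_\infty$. In round $t$ an algorithm picks $x_t\in\mathcal F$ from the earlier losses. It then receives a convex loss $f_t$ with a subgradient $g_t$ at $x_t$, where $\|g_t\|_\infty\le G_\infty$. Set

$$R_T=\sum_{t=1}^Tf_t(x_t)-\inf_{x\in\mathcal F}\sum_{t=1}^Tf_t(x),\qquad L=dD_\infty G_\infty .$$

The projection $\mathcal P_{\mathcal F,A}(y)$ is any minimizer of $(x-y)^\top A(x-y)$ over $\mathcal F$, and $0/0=0$. *The cube* is $[-D_\infty/2,D_\infty/2]^d$. Throughout, the weights are nondecreasing, and we normalize $b_1=1$.

**Definition 1.** An algorithm is *$(b,C)$-adaptive* if it satisfies (3) on every such loss sequence.

Call an interval of rounds $[s,t]$ *forgetting* if $t-s\ge C^2$ and $b_t\ge C^2b_s$. Let $N$ be the largest number of disjoint forgetting intervals in $[1,T]$, and let

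$$\Lambda=\sum_{t=1}^T\sqrt{1-\beta_{2,t}}=\sum_{t=1}^T\sqrt{b_t/B_t}.$$

**Theorem 1** (Cost of forgetting). *There is an absolute constant $c>0$ with the following property. For all nondecreasing weights, all $C\ge2$ and all $T$, every $(b,C)$-adaptive algorithm on the cube has, on some sequence of linear losses,*

$$R_T\ge cL\big(\sqrt T+N+e^{-550C^2}\Lambda\big).$$

Call round $t$ a *spike* if $b_t\|g_t\|_1^2\ge C^{-2}\sum_{k\le t}b_k\|g_k\|_1^2$.

**Theorem 2** (Regret of Gated Adam). *For all nondecreasing weights and all $C\ge100$, Gated Adam is $(b,C)$-adaptive. For every $T$,*

$$R_T\le\sqrt2D_\infty\sum_{i=1}^d\sqrt{\sum_{t\le T}g_{t,i}^2}+\min\Big\{1250(2N+1)L,\ \ 2D_\infty\sum_{\text{spikes }t\le T}\|g_t\|_1\Big\}+64e^{-C^2/625}L\Lambda .$$

*In particular, $R_T=O\big(L(\sqrt T+N+e^{-C^2/625}\Lambda)\big)$.*

**Remark:** Neither theorem needs any regularity of the weights beyond monotonicity. In Theorem 1 the algorithm may know $T$, $b$ and $G_\infty$, and may use momentum or any other state. Our lower bounds also cover randomized algorithms whose guarantees hold in expectation, since on linear losses we can replace $x_t$ by its mean.

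**Corollary 1.** *On the cube, the following hold for nondecreasing weights.*

1. *For fixed $C\ge100$, the best worst-case regret of a $(b,C)$-adaptive algorithm is $\Theta(L\Lambda)$, with constants depending on $C$. It is $o(T)$ if and only if $\frac1T\sum_{t\le T}(1-\beta_{2,t})\to0$.*
2. *Some algorithm satisfies (3) at all times both for the weights $b$ and for equal weights, with finite constants, if and only if $\sup_tb_t<\infty$.*

Part 2 gives a sense in which the advice of Huang et al. applies to every algorithm. AdaGrad's data-dependent bound is incompatible with any unbounded growth of the weights. The worst-case rate $\sqrt T$ leaves much more room, as Section 5 shows.

For Adam's weights, linear regret does not require an adversary.

**Theorem 3** (One i.i.d. counterexample for all algorithms). *Let $b_t=\beta_2^{1-t}$, $M=1/(1-\beta_2)$, $2\le C\le\sqrt M/4$ and $n=\lceil20M\log C\rceil$. There is a distribution of i.i.d. linear losses on the cube under which every $(b,C)$-adaptive algorithm has*

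$$\mathbb E R_T\ge\frac{L(T-n)}{32n}\qquad\text{for all }T\ge n.$$

Our last result expresses forgetting without choosing weights. Let $R_{[s,t]}$ be the regret on rounds $s,\dots,t$ against the best point for those rounds.

**Theorem 4** (How long gradient sizes must be remembered). *Fix $T\ge3$.*

1. *On any $\mathcal F$ as above, some algorithm satisfies, for all $s\le t\le T$,*
$$R_{[s,t]}\le11\,dD_\infty\sqrt{(t-s+1)\log T}\ \max_{s-2\sqrt s\le k\le t}\|g_k\|_\infty .$$
2. *Let $C\ge1$ and let $M\ge0$ be an integer. Suppose an algorithm on the cube always satisfies, for all $s\le t\le T$,*
$$R_{[s,t]}\le C\,dD_\infty\sqrt{t-s+1}\ \max_{s-M\le k\le t}\|g_k\|_\infty .$$
*Then $M\ge\sqrt T/(9C)-17C^2$.*

The algorithm in part 1 runs $O(T\log T)$ experts, and we have not optimized its cost. The proofs are in the appendix.

## 5 Examples

We evaluate the bounds on the cube, in units of $L$.

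**Exponential moving average** Let $\beta_2=1-1/M$ and $100\le C\le\sqrt M$. Then $1-\beta_{2,t}\asymp1/M+1/t$, and the shortest forgetting intervals have length of order $M\log C$. The optimal regret therefore has order

$$\sqrt T+\frac{T}{M\log C}+e^{-\Theta(C^2)}\frac T{\sqrt M}.$$

The update (1)–(2) is $(b,2)$-adaptive, so its regret is $\Omega(T/\sqrt M)$. For large $M$, Gated Adam with $C=25\sqrt{\log M}$ has regret $O(\sqrt T+T/(M\log\log M))$. A further increase of $C$ within the stated range improves only the logarithm.

**Polynomial decay** Let $\beta_{2,t}=1-t^{-a}$ with fixed $0<a<1$. Then $b_t/b_{t-1}=(t-1)^a/(t^a-1)\ge1$, and the logarithm of this ratio is asymptotic to $t^{-a}$. For fixed $C\ge100$ the optimal regret is $\Theta(T^{1-a/2})$. For $C=25\sqrt{\log T}$ and large $T$ it is

$$\Theta\Big(\sqrt T+\frac{T^{1-a}}{\log\log T}\Big).$$

The rate $\sqrt T$ is thus attainable exactly when $a\ge1/2$, which permits weights growing like $e^{2\sqrt t}$. With Adafactor's $a=0.8$, the update (1)–(2) has regret $\Omega(T^{0.6})$, while Gated Adam has regret $O(\sqrt T)$.

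**Mild oscillation** Suppose all the norms $\|g_t\|_1$ lie within a factor of 3, as in the three-periodic examples of Huang et al. [2018] and Heilman and Mohanty [2026]. With $\beta_2=1-1/M$, round $t$ supplies at most a fraction $9(1/M+1/t)$ of the weighted sum of squares. If $M>18C^2$, only the first $18C^2$ rounds can be spikes. Taking $C=\max\{100,25\sqrt{\log T}\}$, Gated Adam then has regret $O(\sqrt T)$. So for horizons up to exponential in $M$, mild oscillation can be handled without giving up (3). By Theorem 3, rare large gradients cannot.

## 6 Conclusions

Forgetting past gradients has two costs. The cost $\sum_t\sqrt{1-\beta_{2,t}}$ disappears once the weighted guarantee is relaxed by a factor of order $\sqrt{\log T}$. The cost $N$ remains for every algorithm, and it is caused by spikes. Our results concern convex losses on bounded domains, and we have not tested Gated Adam experimentally. The sharp constant in the exponent remains open, as does the case of weights that are not nondecreasing.

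# Appendix

## A Divergence of all forgetting algorithms

We begin with a lemma on the weights, which Appendix B also uses. For $j\ge0$ define the *level* $J_j=\{t\le T:2^j\le w_t<2^{j+1}\}$, and put

$$n_j=|J_j|,\qquad\Sigma=\sum_j\sqrt{n_j},\qquad\theta_j=\sum_{i\le j}2^{i-j}\sqrt{n_i}.$$

A nonempty level is *heavy* if $\theta_j\le4\sqrt{n_j}$.

**Lemma 1.**

1. *We have $\sum_j\theta_j=2\Sigma$, and $\sqrt{B_t}\le2^{j+1}\theta_j$ for $t\in J_j$.*
2. *We have $\sum_{j\text{ heavy}}\sqrt{n_j}\ge\Sigma/2$ and $\Sigma/16\le\Lambda\le4\Sigma$.*
3. *The rounds $1,\dots,T$ split into at most $2N+1$ intervals, none of which is forgetting.*

*Proof.* For part 1, sum the geometric series, and use $B_t\le\sum_{i\le j}4^{i+1}n_i$.

For part 2, the levels that are not heavy contribute at most $\sum_j\theta_j/4=\Sigma/2$ to $\Sigma$. A heavy level contributes at least $n_j2^j/(2^{j+1}\theta_j)\ge\sqrt{n_j}/8$ to $\Lambda$. In the $l$-th round of any level, $b_t/B_t\le4/l$, so the level contributes at most $4\sqrt{n_j}$.

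For part 3, scan from the left and close an interval as soon as it is forgetting. This gives at most $N$ forgetting intervals and one remainder. Split off the last round of each forgetting interval. □

**Reduction to one dimension.** On the cube we use the losses $f_t(x)=G_\infty\xi_t\sum_ix_i$ with $\xi_t\in[-1,1]$. Put $u_t=\frac2{dD_\infty}\sum_ix_{t,i}\in[-1,1]$. This is a function of $\xi_1,\dots,\xi_{t-1}$, and

$$\frac{2R_T}L=\max_{|u|\le1}\sum_{t\le T}\xi_t(u_t-u).$$

Applying (3) at the corner $u=1$ gives

$$\sum_{k\le t}w_k\xi_k(u_k-1)\le2C\Big(\sum_{k\le t}b_k\xi_k^2\Big)^{1/2}. \tag{4}$$

In Lemmas 2–4 the algorithm is $(b,C)$-adaptive and $C\ge2$.

**Lemma 2.** *Let $\ell=\lfloor N/73\rfloor$. Some sequence has $\sum_{t\le T}\xi_tu_t\ge\ell/4$ and $\sum_{t\le T}\xi_t^2\le2\ell$.*

*Proof.* Take $73\ell$ disjoint forgetting intervals and divide them into $\ell$ consecutive groups of 73. Fix a group, let $s$ be the first round of its tenth interval, and let $n=\lceil64C^2\rceil$. The rounds $s,\dots,s+n-1$ end no later than the group does. Also $w_s\ge C^9w_e\ge256Cw_e$ for every round $e$ before the group.

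In round $k$ among these $n$ rounds, choose

$$\xi_k=-\frac{w_s}{4nw_k}\quad\text{as long as }u_k<\tfrac12 .$$

The first time that $u_k\ge1/2$, *strike* with $\xi_k=1$ and stop. In all other rounds choose $\xi_k=0$.

We show by induction that every group has a strike. Let $U=\sum_{k<s}w_k|\xi_k|$. An earlier group with its strike in round $e$ contributes at most $\frac54w_e$ to $U$. The weights at successive strikes at least double. Therefore

$$U\le\frac52\cdot\frac{w_s}{256C}\le\frac{w_s}{100C}.$$

If the current group has no strike, then (4) at $t=s+n-1$ gives

$$\frac{w_s}8-2U\le2C\Big(U+\frac{w_s}{4\sqrt n}\Big)\le2CU+\frac{w_s}{16}.$$

This implies $w_s/16\le3CU\le0.03w_s$, a contradiction.

Each strike adds at least $1/2$ to $\sum_t\xi_tu_t$. The other $\xi_k$ in its group have total absolute value at most $1/4$. Both claims follow. □

The next lemma shows that the algorithm must follow a misleading stretch of random gradients.

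**Lemma 3.** *Let $P$ and $Q\ll P$ be product laws for $\xi_1,\dots,\xi_t$, and let $\chi=\mathbb E_P(dQ/dP)^2$. Suppose that under $Q$ the mean of $\xi_k$ is $\mu_k\ge0$ for $k<s$ and is $-\nu<0$ for $s\le k\le t$. Put $W=\sum_{k=s}^tw_k$. If*

$$2\sum_{k<s}w_k\mu_k+2C\Big(\sum_{k\le t}b_k\,\mathbb E_Q\xi_k^2\Big)^{1/2}\le\nu W, \tag{5}$$

*then $\mathbb E_P\sum_{k=s}^tw_k(1+u_k)\ge W/(2\chi)$.*

*Proof.* Take expectations of (4) under $Q$, noting that $u_k$ is independent of $\xi_k$. Jensen's inequality and (5) give $\mathbb E_Q\sum_{k=s}^tw_k(1-u_k)\le W$. So the variable

$$Z=\frac1{2W}\sum_{k=s}^tw_k(1+u_k)\in[0,1]$$

has $\mathbb E_QZ\ge1/2$. By Cauchy–Schwarz, $1/4\le\chi\,\mathbb E_PZ^2\le\chi\,\mathbb E_PZ$. □

**Lemma 4.** *Some sequence of signs has*

$$\sum_{t\le T}\xi_t(u_t+1)\ge\tfrac18e^{-550C^2}\big(\Sigma/2-40C^3(2N+1)\big).$$

*Proof.* Under $P$, let the $\xi_k\in\{-1,1\}$ be independent, with mean $\mu_k=1/(2\sqrt{n_j})$ for $k\in J_j$. The left side has expectation $\sum_k\mu_k\mathbb E_P(1+u_k)$, in which every term is nonnegative.

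Let $J_j=[s,t]$ be a heavy level with $\sqrt{n_j}\ge20C$. Obtain $Q$ from $P$ by changing the means on $J_j$ to $-\nu$, where $\nu=20C/\sqrt{n_j}\le1$. By Lemma 1, the left side of (5) is at most

$$2^{j+1}\theta_j+2C\cdot2^{j+1}\theta_j\le(8+16C)2^j\sqrt{n_j}\le\nu2^jn_j\le\nu W.$$

Since $\mu_s\le1/2$,

$$\chi=\Big(1+\frac{(\nu+\mu_s)^2}{1-\mu_s^2}\Big)^{n_j}\le\exp\big(\tfrac43(20C+\tfrac12)^2\big)\le e^{550C^2}.$$

Lemma 3 and $w_k<2^{j+1}$ give $\mathbb E_P\sum_{k\in J_j}(1+u_k)\ge n_j/(4\chi)$. This level therefore contributes at least $\frac18e^{-550C^2}\sqrt{n_j}$.

It remains to account for the levels with $\sqrt{n_j}<20C$. An interval that is not forgetting meets at most $\max\{C^2+1,\log_2C+2\}\le2C^2$ levels. By Lemma 1(3), these short levels contribute at most $40C^3(2N+1)$ to $\Sigma$. Lemma 1(2) now gives the bound in expectation, and hence for some sequence. □

*Proof.* (**Proof of Theorem 1**) Let $R$ be the supremum of $2R_T/L$ over all sequences $\xi$. Uniform random signs give $R\ge\mathbb E|\sum_t\xi_t|\ge\sqrt{T/2}$, by Khintchine's inequality. Lemma 2 gives $N\le73(4R+1)=O(R)$. Finally, Lemma 4 together with $\Lambda\le4\Sigma$ and $C^3e^{-550C^2}\le1$ gives

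$$e^{-550C^2}\Lambda\le64R+320(2N+1)=O(R).$$

Add the three estimates. □

*Proof.* (**Proof of Theorem 3**) Let $p=1/n$. Under $P$, the $\xi_k$ are independent, equal to $1$ with probability $p$ and to $-p/2$ otherwise. Their mean $\mu$ lies in $[p/2,p]$, and $\mathbb E_P\xi_k^2\le2p$.

Fix $t\ge n$. Let $Q$ be $P$ with the last $n$ values up to time $t$ set to $-p/2$. Then $\nu=p/2$ and $\chi=(1-p)^{-n}\le4$. Put $\lambda=\sqrt{\beta_2}$, so that $1/(1-\lambda)\ge M$ and $\lambda^n\le e^{-n/(2M)}\le C^{-10}$. After division by $pw_t/(1-\lambda)$, condition (5) follows from

$$2\lambda^n+2C\lambda^n\sqrt{2n/M}+\frac C{\sqrt M}\le\frac{1-\lambda^n}2 .$$

Since $n/M\le21C$ and $2\le C\le\sqrt M/4$, the left side is below $0.3$ and the right side is above $0.49$. Lemma 3 gives

$$\mathbb E_P\sum_{i=0}^{n-1}\lambda^i(1+u_{t-i})\ge\frac18\sum_{i=0}^{n-1}\lambda^i .$$

Sum over $t=n,\dots,T$. Each $1+u_k$ receives total coefficient at most $\sum_{i<n}\lambda^i$, so $\mathbb E_P\sum_{k\le T}(1+u_k)\ge(T-n)/8$. Multiplying by $\mu L/2\ge L/(4n)$ proves the theorem. □

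## B Convergence of Gated Adam

The first lemma is the AdaGrad bound of Duchi et al. [2011] in the form that we need. It also proves (3) for the update (1)–(2).

**Lemma 5.** *Let $z_t$ follow (1)–(2) with arbitrary vectors $g_t$. For all $s\le t$ and $x\in\mathcal F$,*

$$\sum_{k=s}^tw_k\langle g_k,z_k-x\rangle\le\sqrt2D_\infty\sum_i\sqrt{B_tv_{t,i}}.$$

*Proof.* Put $H_k=\sqrt{B_kv_k}$ and $\alpha=D_\infty/\sqrt2$. The step before projection is $\alpha w_kg_k/H_k$. The projection does not increase the weighted distance to $x$, so

$$w_k\langle g_k,z_k-x\rangle\le\sum_i\frac{H_{k,i}}{2\alpha}\big[(z_{k,i}-x_i)^2-(z_{k+1,i}-x_i)^2\big]+\frac\alpha2\sum_i\frac{b_kg_{k,i}^2}{H_{k,i}}.$$

Each $H_{k,i}$ is nondecreasing in $k$, and $b_kg_{k,i}^2/H_{k,i}\le2(H_{k,i}-H_{k-1,i})$. Summing over $k$ gives the bound $(D_\infty^2/(2\alpha)+\alpha)\sum_iH_{t,i}$. □

We now analyze the gate. Note that $\kappa\ge4$ and $K\ge2$, and put $S_t=\sum_{k\le t}a_k^2$. A *run* is a maximal stretch of rounds in step 3 that have the same $\sigma$ and contain no hit. Let $h_j$ be the value of $h$ at the $j$-th opening. The following facts are immediate from Algorithm 2.

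- **(F1)** A hit in round $e$ after the $j$-th opening has $Kh_j\le\sigma/2<a_e$, and $a_e$ exceeds all earlier $a_k$. So the $h_j$ grow by a factor of at least $K$ each time, and so do the sizes of the hits.
- **(F2)** Each new value of $\sigma$ is at least twice the previous one.
- **(F3)** Within a run, $\sum a_k^2\le(\kappa^2+\frac14)\sigma^2\le2\kappa^2\sigma^2$.
- **(F4)** A doubling in round $t$ produces a value $\sigma\le2\sqrt{S_t}/\kappa$.

**Lemma 6.** *On any initial part of a run that starts with $q=q_0$,*

$$\sum p_kr_k\ge-\sigma q_0,\qquad\sum(1-p_k)r_k\le\sigma\log(1+1/q_0)+\frac1\sigma\sum a_k^2 .$$

*Proof.* Each round multiplies $1+q$ by $1+p_kr_k/\sigma$. Let $q'$ be the value after the last multiplication, before any reset. Then

$$\sum p_kr_k\ge\sigma\log\frac{1+q'}{1+q_0}.$$

The first claim follows from $q'\ge0$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we also have

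$$\log(1+q')\ge\log q'\ge\log q_0+\sum r_k/\sigma-\sum a_k^2/\sigma^2 .$$

Substituting this proves the second claim. □

**Lemma 7.** *For all $t$, $\sum_{k\le t}(1-p_k)r_k\le23\kappa\sqrt{S_t}$.*

*Proof.* Write $S=S_t$, and assume $S>0$. We apply Lemma 6 to every run and bound five contributions.

*Pauses.* Any pause contributes at most $\sqrt{mS}\le\kappa\sqrt S$. The pause before the $j$-th opening also contributes at most $\kappa^2h_j$. Counting backward from the latest opening with $i=0,1,\dots$, (F1) bounds these $h_j$ by $K^{-i}\sqrt S$. Allowing for one unfinished pause, the total is at most

$$\kappa\sqrt S\Big(1+\sum_{i\ge0}\min\{1,K^{2-i}\}\Big)\le5\kappa\sqrt S.$$

*Hits.* By (F1) they contribute at most $2\sqrt S\le\kappa\sqrt S$.

*The terms $\sigma^{-1}\sum a_k^2$.* Runs with $\sigma\le\sqrt S/\kappa$ contribute at most $4\kappa\sqrt S$, by (F2) and (F3). The other runs together contribute at most $\kappa\sqrt S$.

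*Logarithmic terms after openings.* Each is $2Kh_j\log(1+2K)\le2\kappa h_j$. Their sum is at most $4\kappa\sqrt S$.

*Logarithmic terms after doublings.* Each is at most $2\kappa^2\sigma$. By (F2) and (F4), their sum is at most $8\kappa\sqrt S$.

The constants add up to $5+1+5+4+8=23$. □

**Lemma 8.** *We have*

$$-\sum_{t\le T}\frac{p_tr_t}{w_t}\le\min\Big\{1250(2N+1)L,\ \ 2D_\infty\sum_{\text{spikes }t\le T}\|g_t\|_1\Big\}+64e^{-\kappa^2}L\Lambda .$$

*Proof.* Consider a run that starts in round $s$. By Lemma 6, all its partial sums of $p_kr_k$ are at least $-\sigma q_0$. Since $1/w_k$ is nonincreasing, summation by parts gives $\sum p_kr_k/w_k\ge-\sigma q_0/w_s$ over the run. Let $t_j$ be the round at whose end the $j$-th opening occurs. Then

$$-\sum_{t\le T}\frac{p_tr_t}{w_t}\le\sum_{\text{hits }e}\frac{a_e}{w_e}+\sum_j\frac{h_j}{w_{t_j}}+e^{-\kappa^2}\sum_{\text{doublings }t}\frac{\sigma_t}{w_t}, \tag{6}$$

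where $\sigma_t$ is the value produced by the doubling in round $t$.

*The last sum.* By (F4) and $a_k\le Lw_k$, we have $\sigma_t\le L\sqrt{B_t}/2$. By (F2) and Lemma 1, the doublings in level $j$ contribute at most $2L\theta_j$. The sum is therefore at most $4L\Sigma\le64L\Lambda$.

*The first two sums in terms of $N$.* Each has the form $\sum_jc_j/w_{\tau_j}$, where

$$c_j\le Lw_{\tau_j},\qquad c_{j+1}\ge Kc_j,\qquad\tau_{j+1}-\tau_j>\kappa^2 .$$

Take one of the intervals $[s,t]$ from Lemma 1(3). If $t-s<C^2=625\kappa^2$, it contains at most 625 of the $\tau_j$, and each contributes at most $L$. Otherwise $w_t<Cw_s$. Counting backward with $i=0,1,\dots$, the terms in the interval are then at most $L\min\{1,CK^{-i}\}$. Since $C=25K^2\le K^7$, they add up to at most $9L$. So each of the two sums is at most $625(2N+1)L$.

*The first two sums in terms of spikes.* Consider a hit in round $e$, with current value $\sigma$. By (F2) and (F3), the runs contribute at most $\frac83\kappa^2\sigma^2$ to $S_{e-1}$. The pause before the $j$-th opening, together with any hit just before it, contributes at most $2\kappa^2h_j^2$. The latest $h_j$ is at most $\sigma/4$, so these terms total at most $\kappa^2\sigma^2/6$. Hence

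$$S_{e-1}\le3\kappa^2\sigma^2\le12\kappa^2a_e^2 .$$

It follows that $S_e\le C^2a_e^2$, which says that $e$ is a spike.

By (F1), the value of $h$ at the next opening equals $a_k$ for some $k\in[e,e+m]$. For this $k$,

$$S_k\le(12\kappa^2+m+1)a_k^2\le C^2a_k^2,$$

so $k$ is a spike too. The same holds at the first opening, where $S_k\le ma_k^2$. Distinct openings give distinct rounds $k$, and $h_j/w_{t_j}\le a_k/w_k=D_\infty\|g_k\|_1$. So each of the first two sums in (6) is at most $D_\infty\sum_{\text{spikes}}\|g_t\|_1$. □

*Proof.* (**Proof of Theorem 2**) By convexity it suffices to bound the linearized regrets. We have

$$w_k\langle g_k,x_k-x\rangle=w_k\langle g_k,z_k-x\rangle+(1-p_k)r_k .$$

Minkowski's inequality gives $\sqrt{S_t}\le D_\infty\sum_i\sqrt{B_tv_{t,i}}$. Lemmas 5 and 7 then prove (3) with constant $\sqrt2+23\kappa\le C$. Likewise,

$$\langle g_t,x_t-x\rangle=\langle g_t,y_t-x\rangle-p_tr_t/w_t .$$

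Lemma 5 with equal weights and Lemma 8 give the bound on $R_T$. □

*Proof.* (**Proof of Corollary 1**) Since $b_t/B_t\ge1/t$, we have $\Lambda\ge\sqrt T$. Disjoint forgetting intervals end in distinct levels, so $N\le\Sigma\le16\Lambda$. Theorems 1 and 2 now give the order $L\Lambda$. For numbers in $[0,1]$, the averages tend to zero exactly when the averages of their square roots do. This proves part 1.

For part 2, suppose the weights are unbounded. We may assume $C\ge2$, and then $N\to\infty$ as $T\to\infty$. On the sequence of Lemma 2, inequality (3) for equal weights with constant $C'$ requires $\ell/4\le2C'\sqrt{2\ell}$. This fails for large $\ell$.

Suppose instead that the weights are bounded, and run AdaGrad. With $w_0=0$, Lemma 5 for equal weights gives

$$\sum_{k\le t}w_k\langle g_k,x_k-x\rangle=\sum_{s\le t}(w_s-w_{s-1})\sum_{k=s}^t\langle g_k,x_k-x\rangle\le\sqrt2\,w_tD_\infty\sum_i\sqrt{\sum_{k\le t}g_{k,i}^2}.$$

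Since $b_k\ge1$, this proves (3) with $C=\sqrt{2\sup_tb_t}$. □

## C Regret on all intervals

*Proof.* (**Proof of Theorem 4**) For part 1, redefine $a_t=dD_\infty\|g_t\|_\infty$. Divide time into blocks that start at the perfect squares. Let $h_t$ be the largest $a_k$ among the earlier rounds of the current block, or $0$ if there are none. Put $\bar g_t=g_t\min\{1,h_t/a_t\}$, with $\bar g_t=0$ if $a_t=0$. Let $z^s_t$ be the iterates of AdaGrad started in round $s$ and fed the vectors $\bar g_t$.

At the start of each round $s$ with $h_s>0$, create experts $e=(s,i)$ for $1\le i\le\lceil\log_2T\rceil$. Each has rate $\eta_e=2^{-i}/h_s$, initial weight $W_e=1$ and prediction $z_t^e=z_t^s$. An existing expert is *awake* in round $t$ if $\eta_eh_t\le1/2$. Play

$$x_t=\frac{\sum_{e\text{ awake}}\eta_eW_ez^e_t}{\sum_{e\text{ awake}}\eta_eW_e},$$

or any point of $\mathcal F$ if no expert is awake. Then multiply each awake $W_e$ by $1+\eta_e\langle\bar g_t,x_t-z^e_t\rangle$, which lies in $[1/2,3/2]$. By the choice of $x_t$, this update preserves the total weight. There are at most $T^2$ experts, so $W_e\le T^2$ at all times.

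Fix $[s,t]$ and $x\in\mathcal F$. Let $n=t-s+1$ and $H=\max\{a_k:\lfloor\sqrt s\rfloor^2\le k\le t\}$. If $H=0$ or $n\le4\log T$, the trivial bound $nH$ suffices. Otherwise we split the linearized regret into three parts.

*Clipping.* Replacing $g_k$ by $\bar g_k$ costs at most $(a_k-h_k)_+$. Within a block these costs telescope to at most $H$. The interval meets at most $\sqrt n+2\le3\sqrt n$ blocks, so the total is at most $3H\sqrt n$.

*Early rounds.* Let $s'$ be the first round of the interval with $h_{s'}\ge H/\sqrt n$. The clipped regret before $s'$ is at most $H\sqrt n$. If there is no such round, this covers the whole interval.

*Remaining rounds.* Let $\eta^*=\sqrt{(\log T)/n}/H$. Since $1/T\le\eta^*h_{s'}\le1/2$, some expert $e$ created in round $s'$ has $\eta^*/2<\eta_e\le\eta^*$. It is awake throughout $[s',t]$. From $W_e\le T^2$ and $\log(1+x)\ge x-x^2$,

$$\sum_{k=s'}^t\langle\bar g_k,x_k-z^e_k\rangle\le\frac{2\log T}{\eta_e}+\eta_enH^2\le5H\sqrt{n\log T}.$$

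By Lemma 5, the regret of $z^e$ against $x$ is at most $\sqrt2H\sqrt n$.

The sum of these bounds is at most $11H\sqrt{n\log T}$. Since $\lfloor\sqrt s\rfloor^2\ge s-2\sqrt s$, part 1 follows.

For part 2, use the reduction of Appendix A. The hypothesis becomes

$$\sum_{k=s}^t\xi_k(u_k-u)\le2C\sqrt{t-s+1}\max_{s-M\le k\le t}|\xi_k|\qquad\text{for all }|u|\le1.$$

Let $n=\lceil16C^2\rceil$, and use cycles of $M+n$ rounds. Each cycle begins with $M$ zeros. It continues with $\xi_k=-1/(4n)$ while $u_k<1/2$. The first time that $u_k\ge1/2$, it strikes with $\xi_k=1$ and then finishes with zeros.

If a cycle had no strike, the hypothesis on its last $n$ rounds with $u=1$ would give $1/8<C/(2\sqrt n)\le1/8$, which is impossible. So each cycle adds at least $1/4$ to $\sum_k\xi_ku_k$. Fill any leftover rounds with zeros. The hypothesis on $[1,T]$ with $u=0$ gives

$$\frac14\Big\lfloor\frac T{M+n}\Big\rfloor\le2C\sqrt T .$$

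Hence $M+n\ge\sqrt T/(9C)$, and $n\le17C^2$ completes the proof. □

## References

K. Ahn, Z. Zhang, Y. Kook, and Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. In *ICML*, 2024.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

A. Cutkosky. Artificial constraints and hints for unbounded online learning. In *COLT*, 2019.

A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In *ICML*, 2020.

A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *ICML*, 2015.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

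P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *COLT*, 2014.

S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

H. Huang, C. Wang, and B. Dong. Nostalgic Adam: Weighing more of the past gradients when designing the adaptive learning rate. arXiv:1805.07557, 2018.

K.-S. Jun, F. Orabona, S. Wright, and R. Willett. Improved strongly adaptive online learning using coin betting. In *AISTATS*, 2017.

M. Kapralov and R. Panigrahy. Prediction strategies without loss. In *NeurIPS*, 2011.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. In *ICLR*, 2015.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. In *NeurIPS*, 2014.

N. Shazeer and M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. In *ICML*, 2018.

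L. Shen, C. Chen, F. Zou, Z. Jie, J. Sun, and W. Liu. A unified analysis of AdaGrad with weighted aggregation and momentum acceleration. arXiv:1808.03408, 2018.

Z. Zhang, D. Bombara, and H. Yang. Discounted adaptive online learning: Towards better regularization. In *ICML*, 2024.

H. Zhong, Z. Chen, C. Qin, Z. Huang, V. W. Zheng, T. Xu, and E. Chen. Adam revisited: A weighted past gradients perspective. arXiv:2101.00238, 2021.
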